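\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ic}{\mathcal{I}_c(\mu,\nu)}
\newcommand{\Ibar}{\bar{I}_c^\mu}
\newcommand{\co}{\mathrm{co}}

\begin{document}

\title[Duality for transport with unnormalized kernels]{A short proof of duality for weak optimal transport with unnormalized kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the duality theorem of Chon\'e, Gozlan and Kramarz for weak optimal transport with unnormalized kernels, under their original assumptions. One application of the Hahn--Banach theorem, with both measures fixed, produces a plan whose cost is at most the dual value. No property of the optimal cost as a function of the measures is needed. We also replace their two sufficient conditions for duality by a single weaker one. Primal attainment, the dual formula for conical costs (with one hypothesis fewer) and their variant of Strassen's theorem are recovered with the same tools.
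\end{abstract}
\maketitle

\section*{Introduction}

This paper is concerned with the transport problem studied by Chon\'e, Gozlan and Kramarz in \cite{CGK}. Its purpose is to simplify the proof of their duality theorem.

Let $\X$ and $\Y$ be compact metrizable spaces. We write $\mathcal{P}$, $\mathcal{M}$ and $\mathcal{C}$ for Borel probability measures, finite nonnegative Borel measures and continuous real functions. Spaces of measures carry the weak topology. Given $\mu\in\mathcal{P}(\X)$ and $\nu\in\mathcal{P}(\Y)$, let $\mathcal{Q}(\mu,\nu)$ be the set of measurable families $q=(q^x)_{x\in\X}$ in $\mathcal{M}(\Y)$, called kernels, for which $\mu q:=\int q^x\,\mu(dx)$ equals $\nu$. The problem associated with a cost $c:\X\times\mathcal{M}(\Y)\to\R$ is
\begin{equation}\label{eq:primal}
\Ic=\inf_{q\in\mathcal{Q}(\mu,\nu)}\int c(x,q^x)\,\mu(dx).
\end{equation}
Requiring each $q^x$ to have mass one would give the weak transport problem of \cite{GRST}. Here the masses are free: in the labor market model behind \cite{CGK}, they are the sizes of the firms. A minimizing sequence can therefore concentrate on a $\mu$-null set. The price of doing so is given by the recession function
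\[
c'_\infty(x,m)=\lim_{t\to\infty}\frac{c(x,tm)}{t}.
\]

The following assumptions are those of \cite{CGK}.
\begin{itemize}
\item[(A)] There are $a_k\in\mathcal{C}(\X)$ and $b_k\in\mathcal{C}(\X\times\Y)$, $k\geq0$, such that
\[
c(x,m)=\sup_{k\geq0}\left\{a_k(x)+\int b_k(x,y)\,m(dy)\right\},\qquad x\in\X,\ m\in\mathcal{M}(\Y).
\]
\item[(B)] $c'_\infty(x,m)=+\infty$ for every $x$ and every $m\neq0$.
\item[(C)] The functions $c(\,\cdot\,,m)$ and $c'_\infty(\,\cdot\,,m)$ are continuous for every $m$, and $c'_\infty$ is bounded above on $\X\times\mathcal{P}(\Y)$.
\end{itemize}
A fourth one, (Approx), is recalled in Section \ref{sec:setting}. It asks that plans charging $\mu$-null sets can be approximated, together with their cost, by kernels.

The duality theorem \cite[Theorem 3.2]{CGK} states that under (A) and (Approx), and in particular under (A) and either (B) or (C),
\begin{equation}\label{eq:duality}
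\Ic=\sup_{f\in\mathcal{C}(\Y)}\left\{\int K_cf\,d\mu-\int f\,d\nu\right\},
\end{equation}
where
\[
K_cf(x)=\inf_{m\in\mathcal{M}(\Y)}\left\{\int f\,dm+c(x,m)\right\}.
\]
The only earlier proof we know of is the one in \cite{CGK}, as corrected in the arXiv version. It adapts the method of Alibert, Bouchitt\'e and Champion \cite{ABC}. Like the proofs for probability kernels in \cite{BBP,BPRS}, it studies the optimal cost as the measures vary. A relaxation of $\mathcal{I}_c$ is extended to pairs of measures with different masses and shown to be jointly convex. It is also shown to be lower semicontinuous in $\mu$, $\nu$ and a scaling parameter, wherever $\mu$ has full support. The Fenchel--Moreau theorem is then applied on a product of spaces of signed measures. To check (Approx), plans are smoothed with the kernels of Lott and Villani \cite{LV}.

We use none of these steps. Suppose that $a$ and $b$ are continuous and that $a(x)+\int b(x,y)\,m(dy)\leq c(x,m)$ for all $x$ and $m$. Such a minorant comes with an explicit dual potential,
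\[
f_b(y)=-\min_{x\in\mathrm{Supp}(\mu)}b(x,y),
\]
which satisfies $K_cf_b\geq a$ on the support of $\mu$. Let $D$ be the supremum of $\int a\,d\mu-\int f_b\,d\nu$ over a convex family of minorants. By the definition of $D$, the functions $b+\int a\,d\mu-D$ avoid a certain open convex cone. A hyperplane separating them from this cone is a plan of cost at most $D$, and \eqref{eq:duality} follows.

The verification of (Approx) also becomes elementary. We leave the absolutely continuous part of a plan untouched, and spread the singular part uniformly over small sets on which its cost hardly increases. This only requires that
\begin{itemize}
\item[(R)] for every $p\in\mathcal{P}(\Y)$, the function $c'_\infty(\,\cdot\,,p):\X\to(-\infty,+\infty]$ is upper semicontinuous.
\end{itemize}
Both (B) and (C) obviously imply (R), so the two cases are treated at once. Condition (R) also holds for the cost $|x-\int y\,dm|^2$ with $\X,\Y\subset\R^d$, which satisfies neither (B) nor (C) when $\Y\neq\{0\}$ has the origin in its convex hull.

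Two ingredients of the proof come from earlier work. The representation of the cost of a plan by affine minorants (Lemma \ref{lem:rep}) is established in \cite[Appendix A.1]{CGK}, following \cite[Section 2.6]{AFP} and \cite{GRST}, as a means of proving lower semicontinuity. We give a complete proof of it and use it to generate the dual potentials. The construction of measures with prescribed marginals by the Hahn--Banach theorem is classical: see Strassen \cite{Str}, Edwards' proof of Kantorovich duality \cite{Edw}, and \cite{KMP} for a recent application to linear costs with gain or loss of mass. Lemma \ref{lem:sep} is a one-marginal instance of that argument.

Section \ref{sec:setting} contains the definitions and the representation lemma. Duality and primal attainment are proved in Section \ref{sec:duality}, and Section \ref{sec:approx} shows that (R) implies (Approx). These three sections rely only on the Hahn--Banach theorem and standard measure theory. Section \ref{sec:conical} and the Appendix, which are not needed for the duality theorem, give applications to conical costs and to Strassen's theorem.

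\tableofcontents

\section{Plans and their cost}\label{sec:setting}

We first recall how the cost is extended from kernels to arbitrary plans in \cite{CGK}, and then write this extension as a supremum of continuous affine functionals. Assumption (A) is in force from now on, and $S$ denotes the support of $\mu$.

\subsection{Definitions}
For all $k\geq0$ and $t>0$, Assumption (A) gives
\[
a_k(x)+t\int b_k(x,y)\,m(dy)\leq c(x,tm)\leq c(x,0)+t\sup_{j\geq0}\int b_j(x,y)\,m(dy).
\]
Dividing by $t$ and letting $t\to\infty$, we obtain
\begin{equation}\label{eq:recession}
c'_\infty(x,m)=\sup_{k\geq0}\int b_k(x,y)\,m(dy).
\end{equation}

A \emph{plan} is an element $\pi$ of $\mathcal{P}(\X\times\Y)$. Disintegrate it as $\pi_1(dx)p^x(dy)$ with $p^x\in\mathcal{P}(\Y)$, write $\pi_1=N\mu+\sigma$ with $\sigma$ singular with respect to $\mu$, and put $q^x=N(x)p^x$. Then
\begin{equation}\label{eq:decomp}
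\pi(dxdy)=\mu(dx)q^x(dy)+\sigma(dx)p^x(dy),
\end{equation}
and the cost of $\pi$ is defined as
\[
\Ibar[\pi]=\int c(x,q^x)\,\mu(dx)+\int c'_\infty(x,p^x)\,\sigma(dx).
\]
By (A) and \eqref{eq:recession}, both integrands are Borel and have integrable minorants, so $\Ibar[\pi]\in(-\infty,+\infty]$.

Let $\Pi(S,\nu)$ be the set of plans concentrated on $S\times\Y$ with second marginal $\nu$, and let $\Pi(\ll\mu,\nu)$ be the subset on which $\sigma=0$. This subset consists of the plans $\mu(dx)q^x(dy)$ with $q\in\mathcal{Q}(\mu,\nu)$, so that
\begin{equation}\label{eq:primal-plans}
\Ic=\inf_{\pi\in\Pi(\ll\mu,\nu)}\Ibar[\pi].
\end{equation}
Minimizers in \eqref{eq:primal-plans} are called \emph{strong solutions}, and weak limits of minimizing sequences are called \emph{weak solutions}. The remaining assumption of \cite{CGK} reads:
\begin{quote}
(Approx) For all $\mu$, $\nu$ and $\pi\in\Pi(S,\nu)$, there are $\pi_n\in\Pi(\ll\mu,\nu)$ with $\pi_n\to\pi$ and $\Ibar[\pi_n]\to\Ibar[\pi]$.
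\end{quote}

The function $K_cf$ is Borel. Indeed, $c$ is jointly lower semicontinuous, so restricting the infimum to the compact set $\{m(\Y)\leq n\}$ gives a lower semicontinuous function of $x$, and these functions decrease to $K_cf$. An integral of the form $\infty-\infty$ in \eqref{eq:duality} is read as $-\infty$. The proof will show that this convention does not affect the supremum.

\subsection{Affine minorants}
Let $\Delta_n=\{\theta\in\R_+^{n+1}:\theta_0+\dots+\theta_n=1\}$. We denote by $\A$ the set of pairs $(a,b)$ of the form
\begin{equation}\label{eq:mix}
a(x)=\sum_{k=0}^n\theta_k(x)a_k(x),\qquad b(x,y)=\sum_{k=0}^n\theta_k(x)b_k(x,y),
\end{equation}
where $n\geq0$ and $\theta:\X\to\Delta_n$ is continuous. It is a convex subset of $\mathcal{C}(\X)\times\mathcal{C}(\X\times\Y)$, and by (A) each of its elements satisfies
\begin{equation}\label{eq:minorant}
a(x)+\int b(x,y)\,m(dy)\leq c(x,m),\qquad x\in\X,\ m\in\mathcal{M}(\Y).
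\end{equation}

\begin{lem}\label{lem:rep}
For every plan $\pi$,
\begin{equation}\label{eq:rep}
\Ibar[\pi]=\sup_{(a,b)\in\A}\left\{\int a\,d\mu+\int b\,d\pi\right\}.
\end{equation}
In particular, $\Ibar$ is lower semicontinuous.
\end{lem}

\begin{proof}
Decompose $\pi$ as in \eqref{eq:decomp}, put $\rho=\mu+\sigma$, and choose a Borel set $E$ with $\mu(E)=1$ and $\sigma(E)=0$. Define $\psi_k\in L^1(\rho)$ by
\[
\psi_k(x)=\begin{cases}
a_k(x)+\int b_k(x,y)\,q^x(dy)&\text{if }x\in E,\\[2pt]
\int b_k(x,y)\,p^x(dy)&\text{if }x\notin E.
\end{cases}
\]
By (A) and \eqref{eq:recession}, and for $(a,b)$ as in \eqref{eq:mix},
\[
\Ibar[\pi]=\int\sup_{k\geq0}\psi_k\,d\rho,\qquad
\int a\,d\mu+\int b\,d\pi=\int\sum_{k=0}^n\theta_k\psi_k\,d\rho.
\]
This gives the inequality $\geq$ in \eqref{eq:rep}.

Now fix $n$, and let $\theta(x)$ be the vertex of $\Delta_n$ corresponding to the first index that achieves $\max_{k\leq n}\psi_k(x)$. Continuous functions are dense in $L^1(\rho)$, so the Borel map $\theta$ is a $\rho$-a.e.\ limit of continuous maps $\X\to\R^{n+1}$. Composing them with the Euclidean projection onto $\Delta_n$, we may take them $\Delta_n$-valued. By dominated convergence, the supremum in \eqref{eq:rep} is at least $\int\max_{k\leq n}\psi_k\,d\rho$. This integral increases to $\Ibar[\pi]$ as $n\to\infty$.
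\end{proof}

\section{Duality and primal attainment}\label{sec:duality}

This section proves the two general theorems of \cite{CGK}, beginning with the dual formula.

\subsection{The dual formula}
For $(a,b)\in\A$, the function $f_b(y)=-\min_{x\in S}b(x,y)$ is continuous because $b$ is uniformly continuous. Set
\[
D=\sup_{(a,b)\in\A}\left\{\int a\,d\mu-\int f_b\,d\nu\right\}\in(-\infty,+\infty].
\]

\begin{thm}\label{thm:duality}
Suppose that $c$ satisfies \textup{(A)} and \textup{(Approx)}. Then \eqref{eq:duality} holds for all $\mu\in\mathcal{P}(\X)$ and $\nu\in\mathcal{P}(\Y)$, and both sides equal $D$. This is the case, in particular, if $c$ satisfies \textup{(A)} and one of \textup{(B)}, \textup{(C)} or \textup{(R)}.
\end{thm}

The plan required in the proof is supplied by a separation argument.

\begin{lem}\label{lem:sep}
Let $T$ be a compact metrizable space and $H\subset\mathcal{C}(T\times\Y)$ a nonempty convex set such that
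\[
\Lambda(h):=\int\min_{x\in T}h(x,y)\,\nu(dy)\leq0,\qquad h\in H.
\]
Then there is $\pi\in\mathcal{P}(T\times\Y)$ with second marginal $\nu$ such that $\int h\,d\pi\leq0$ for all $h\in H$.
\end{lem}

\begin{proof}
On $\mathcal{C}(T\times\Y)$, the functional $\Lambda$ is concave, positively homogeneous and $1$-Lipschitz for the uniform norm. Hence $G=\{\Lambda>0\}$ is a nonempty open convex cone, disjoint from $H$. The Hahn--Banach theorem \cite[Theorem 3.4(a)]{Rud} gives a continuous linear form $\ell$ and $t\in\R$ with $\ell(h)\leq t<\ell(g)$ for all $h\in H$ and $g\in G$. In particular $\ell\neq0$. Replacing $g$ by $sg$ and letting $s\to0$ and $s\to\infty$, we find $t\leq0\leq\ell(g)$.

If $\Lambda(g)\geq0$, then $g+\ep\in G$ for all $\ep>0$, so $\ell(g)\geq0$. This applies to every $g\geq0$. By the Riesz theorem, $\ell$ is therefore a positive multiple of a probability measure $\pi$. It also applies to $g(x,y)=\pm\big(f(y)-\int f\,d\nu\big)$ for $f\in\mathcal{C}(\Y)$, so the second marginal of $\pi$ is $\nu$.
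\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
Let $J$ be the right-hand side of \eqref{eq:duality}. We show that $D\leq J\leq\Ic\leq D$.

If $(a,b)\in\A$, $x\in S$ and $m\in\mathcal{M}(\Y)$, then \eqref{eq:minorant} gives
\[
\int f_b\,dm+c(x,m)\geq a(x)+\int\big(f_b(y)+b(x,y)\big)\,m(dy)\geq a(x).
\]
Thus $K_cf_b\geq a$ on $S$, and $D\leq J$.

If $f\in\mathcal{C}(\Y)$ and $q\in\mathcal{Q}(\mu,\nu)$ has finite cost, then $K_cf(x)\leq\int f\,dq^x+c(x,q^x)$, and the right-hand side is $\mu$-integrable. Integrating gives $J\leq\Ic$.

For the last inequality we may assume $D<\infty$. By the definition of $D$, Lemma \ref{lem:sep} applies to $T=S$ and
\[
H=\left\{b|_{S\times\Y}+\int a\,d\mu-D\ :\ (a,b)\in\A\right\}.
\]
It yields $\pi\in\Pi(S,\nu)$ with $\int a\,d\mu+\int b\,d\pi\leq D$ for all $(a,b)\in\A$. By Lemma \ref{lem:rep}, this means $\Ibar[\pi]\leq D$. Finally, (Approx) and \eqref{eq:primal-plans} give $\Ic\leq\Ibar[\pi]$.

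The last sentence of the theorem follows from Proposition \ref{prop:approx} below.
\end{proof}

\begin{rem}
Assumption (A) alone does not imply \eqref{eq:duality}. On $\X=\Y=[0,1]$, the choice $a_k=0$, $b_k(x,y)=\min(1,k|x-y|)$ gives $c(x,m)=m(\Y\setminus\{x\})$. If $\mu$ is the Lebesgue measure and $\nu=\delta_0$, every $q\in\mathcal{Q}(\mu,\nu)$ has cost $1$. On the other hand $K_cf\leq0$, and if $f(0)<0$, taking $m=t\delta_x$ shows that $K_cf=-\infty$ near $0$. The dual value is thus $0$.
\end{rem}

\subsection{Existence of optimal kernels}
Primal attainment \cite[Theorem 2.2]{CGK} is, as in that paper, a consequence of lower semicontinuity. Only Lemma \ref{lem:rep} is needed.

\begin{thm}\label{thm:attainment}
Under \textup{(A)} and \textup{(B)}, the infimum in \eqref{eq:primal} is attained. If it is finite, every weak solution is a strong solution.
\end{thm}

\begin{proof}
If $\Ic=+\infty$, the constant kernel $q^x=\nu$ is optimal. Otherwise let $\pi$ be a weak solution; one exists because $\mathcal{P}(\X\times\Y)$ is compact. Its second marginal is $\nu$, and $\Ibar[\pi]\leq\Ic<\infty$ by Lemma \ref{lem:rep}. Under (B) this forces $\sigma=0$, so $\pi$ is a strong solution.
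\end{proof}

\section{A sufficient condition for (Approx)}\label{sec:approx}

To complete the proof of Theorem \ref{thm:duality}, we show how to remove the singular part of a plan at a small cost.

\begin{prop}\label{prop:approx}
Assumptions \textup{(A)} and \textup{(R)} imply \textup{(Approx)}. In particular, so do \textup{(A)} and \textup{(B)}, or \textup{(A)} and \textup{(C)}.
\end{prop}

\begin{proof}
Decompose $\pi\in\Pi(S,\nu)$ as in \eqref{eq:decomp}, and note that $\sigma$ is concentrated on $S$. Fix a compatible metric $d$ on $\X$. For $z\in S$ and $n\geq1$, let
\[
U_n(z)=\left\{x\in\X:\ d(x,z)<\tfrac1n,\quad c'_\infty(x,p^z)\leq c'_\infty(z,p^z)+\tfrac1n\right\}.
\]
By (R), this is a neighborhood of $z$ (the whole ball if $c'_\infty(z,p^z)=+\infty$). Hence $\mu(U_n(z))>0$, and we can set
\[
w_n(z,x)=\frac{\mathbf{1}_{U_n(z)}(x)}{\mu(U_n(z))},\qquad
q_n^x=q^x+\int w_n(z,x)\,p^z\,\sigma(dz).
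\]
The function $w_n$ is jointly Borel, by \eqref{eq:recession} and Fubini's theorem. Since $\int w_n(z,x)\,\mu(dx)=1$, we have $\mu q_n=\mu q+\sigma p=\nu$. In particular $q_n^x$ is finite outside a $\mu$-null set, on which we replace it by $0$. The plan $\pi_n(dxdy)=\mu(dx)q_n^x(dy)$ belongs to $\Pi(\ll\mu,\nu)$. It is obtained from $\pi$ by moving the first coordinate by less than $1/n$, so $\pi_n\to\pi$.

By (A), \eqref{eq:recession} and the definition of $U_n(z)$, for $\mu$-a.e.\ $x$ and every $k$,
\begin{align*}
a_k(x)+\int b_k(x,y)\,q_n^x(dy)
&\leq c(x,q^x)+\int w_n(z,x)\,c'_\infty(x,p^z)\,\sigma(dz)\\
&\leq c(x,q^x)+\int w_n(z,x)\left(c'_\infty(z,p^z)+\tfrac1n\right)\sigma(dz).
\end{align*}
Take the supremum over $k$ and integrate with respect to $\mu$. Tonelli's theorem applies because $c'_\infty(z,p^z)\geq\min b_0$, and gives $\Ibar[\pi_n]\leq\Ibar[\pi]+1/n$. As $\Ibar$ is lower semicontinuous, $\Ibar[\pi_n]\to\Ibar[\pi]$.
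\end{proof}

\section{Applications to conical cost functions}\label{sec:conical}

When the cost depends on $m$ only through $\int y\,dm$, the potentials $f_b$ are automatically convex and positively homogeneous. We use this to recover Theorems 5.1 and 5.2 of \cite{CGK}.

\subsection{The reduced dual problem}
Let $\Y\subset\R^d$ be compact, with convex hull $\co(\Y)$ and conical hull $\Z=\R_+\co(\Y)$. Consider the cost $c(x,m)=F(x,\int y\,dm)$, where $F:\X\times\Z\to\R$ has the form
\begin{equation}\label{eq:A'}\tag{A$'$}
F(x,z)=\sup_{k\geq0}\{a_k(x)+u_k(x)\cdot z\}
\end{equation}
with $a_k:\X\to\R$ and $u_k:\X\to\R^d$ continuous. Then (A) holds with $b_k(x,y)=u_k(x)\cdot y$. Let $\Phi(\Z)$ be the set of lower semicontinuous convex functions $\varphi:\Z\to\R\cup\{+\infty\}$ such that $\varphi(tz)=t\varphi(z)$ whenever $t\geq0$ and $\varphi(z)<\infty$. For $\varphi\in\Phi(\Z)$, put
\[
Q_F\varphi(x)=\inf_{z\in\Z}\{\varphi(z)+F(x,z)\}.
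\]
Since $\Z$ is $\sigma$-compact, this function is Borel for the same reason as $K_cf$.

\begin{thm}\label{thm:conical}
Assume \eqref{eq:A'} and that, for some $\lambda>1$,
\[
M:=\sup_{y\in\Y\cup\{0\}}\int F(x,\lambda y)\,\mu(dx)<\infty.
\]
Then, for every $\nu\in\mathcal{P}(\Y)$,
\[
\Ic=\max_{\varphi\in\Phi(\Z)\cap L^1(\nu)}\left\{\int Q_F\varphi\,d\mu-\int\varphi\,d\nu\right\},
\]
and some maximizer is bounded below on $\co(\Y)$ by $(\Ic-M)/(\lambda-1)$.
\end{thm}

In \cite[Theorem 5.1]{CGK} it is assumed in addition that $0\notin\co(\Y)$ or that $F$ satisfies a version of (C). The quadratic penalization below is taken from that paper. Condition (R) is what makes the extra assumption unnecessary.

\begin{proof}
Write $I=\Ic$. By convexity, $\int F(x,\lambda z)\,\mu(dx)\leq M$ for $z\in\co(\Y\cup\{0\})$. The constant kernel $\nu$ thus costs at most $M$, and $I$ is finite. If $\varphi\in\Phi(\Z)\cap L^1(\nu)$ and $q\in\mathcal{Q}(\mu,\nu)$, Jensen's inequality and homogeneity give $Q_F\varphi(x)\leq\int\varphi\,dq^x+c(x,q^x)$. Hence $\int Q_F\varphi\,d\mu-\int\varphi\,d\nu\leq I$.

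Since $|z|^2=\sup_{v\in\mathbb{Q}^d}\{2v\cdot z-|v|^2\}$, the function $F(x,z)+|z|^2/n$ also satisfies \eqref{eq:A'}. The recession function of the associated cost is $0$ if $\int y\,dm=0$ and $+\infty$ otherwise. It does not depend on $x$, so (R) holds and Theorem \ref{thm:duality} applies to this cost, whose optimal value is at least $I$. Every $b$ in \eqref{eq:mix} now has the form $u(x)\cdot y$. Therefore $f_b$ is the restriction to $\Y$ of $z\mapsto\max_{x\in S}(-u(x)\cdot z)$. We obtain $\alpha_n\in\mathcal{C}(\X)$ and convex positively homogeneous $\varphi_n:\R^d\to\R$ such that
\begin{gather}
\alpha_n(x)\leq\varphi_n(z)+F(x,z)+\frac{|z|^2}{n},\qquad x\in S,\ z\in\Z,\label{eq:adm}\\
\int\alpha_n\,d\mu-\int\varphi_n\,d\nu\geq I-\frac1n.\label{eq:almost}
\end{gather}
Lemma \ref{lem:limit} in the Appendix extracts the required maximizer from this sequence.
\end{proof}

\subsection{Strassen's theorem for homogeneous convex functions}
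For probability measures on $\R^d$ with finite first moments, write $\mu\leq_{phc}\nu$ if $\int\varphi\,d\mu\leq\int\varphi\,d\nu$ for every convex positively homogeneous $\varphi:\R^d\to\R$. The next statement contains both cases of \cite[Theorem 5.2]{CGK}. It is known: Schrott and Toneian \cite{ST} proved it with no compactness assumption at all. We include it because it follows directly from Lemma \ref{lem:sep}, without approximating $\mu$.

\begin{thm}
Let $\mu$ have a finite first moment and $\nu$ a compact support. Then $\mu\leq_{phc}\nu$ if and only if some $q\in\mathcal{Q}(\mu,\nu)$ satisfies $\int y\,q^x(dy)=x$ for $\mu$-a.e.\ $x$.
\end{thm}

\begin{proof}
If such a kernel exists, Jensen's inequality and homogeneity give $\mu\leq_{phc}\nu$. Conversely, assume $\mu\leq_{phc}\nu$. Let $\Y$ be the support of $\nu$ and $T$ the one-point compactification of $\R^d$. For continuous $u:T\to\R^d$, put
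\[
h_u(x,y)=u(x)\cdot y-\int u(z)\cdot z\,\mu(dz).
\]
The function $g(y)=\min_{x\in T}u(x)\cdot y$ is concave and positively homogeneous, so
\[
\int g\,d\nu\leq\int g\,d\mu\leq\int u(z)\cdot z\,\mu(dz).
\]
Thus Lemma \ref{lem:sep} applies to the vector space of all the $h_u$. The resulting plan satisfies $\int h_u\,d\pi=0$ for every $u$. With the notation \eqref{eq:decomp}, this reads
\[
\int u(x)\cdot\left(\int y\,q^x(dy)-x\right)\mu(dx)+\int u(x)\cdot\left(\int y\,p^x(dy)\right)\sigma(dx)=0.
\]
Since $u$ is arbitrary and $\mu$, $\sigma$ are mutually singular, the first bracket vanishes $\mu$-a.e.\ and the second $\sigma$-a.e. We finish as in \cite{CGK}: the measure $\sigma p$ satisfies $\int y\,d(\sigma p)=0$, so the kernel $x\mapsto q^x+\sigma p$ has the required properties.
\end{proof}

\appendix

\section{Passage to the limit for conical costs}

The following lemma is used only for Theorem \ref{thm:conical}, whose notation we keep. Its proof follows Step 3 of the proof of \cite[Theorem 5.1]{CGK}. We use two facts from \cite[Theorems 10.9, 6.1, 7.4 and 7.5]{Roc}, valid for a nonempty relatively open convex set $\Omega\subset\R^d$.
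\begin{itemize}
\item A pointwise bounded sequence of finite convex functions on $\Omega$ has a subsequence converging pointwise to a finite convex function.
\item Let $\varphi$ be finite and convex on $\Omega$ and $+\infty$ elsewhere. Its lower semicontinuous envelope $\bar\varphi$ is convex, never equals $-\infty$, and is $+\infty$ outside $\overline\Omega$. For $z_*\in\Omega$ and $z\in\overline\Omega$, the points $z_t=(1-t)z+tz_*$, $0<t<1$, lie in $\Omega$, and $\varphi(z_t)\to\bar\varphi(z)$ as $t\to0$.
\end{itemize}

\begin{lem}\label{lem:limit}
Put $\kappa=(I-M)/(\lambda-1)$. If \eqref{eq:adm} and \eqref{eq:almost} hold for all $n\geq1$, there is $\bar\varphi\in\Phi(\Z)\cap L^1(\nu)$ such that $\bar\varphi\geq\kappa$ on $\co(\Y)$ and $\int Q_F\bar\varphi\,d\mu-\int\bar\varphi\,d\nu\geq I$.
\end{lem}

\begin{proof}
Let $y_n$ minimize $\varphi_n$ on $\co(\Y)$. Integrating \eqref{eq:adm} with $z=0$ and with $z=\lambda y_n$, and using \eqref{eq:almost}, we get
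\[
\int\varphi_n\,d\nu\leq M-I+1,\qquad
(\lambda-1)\varphi_n(y_n)\geq I-M-\frac{1+\lambda^2|y_n|^2}{n}.
\]
So $\liminf\varphi_n(y_n)\geq\kappa$, and $(\varphi_n)$ is bounded in $L^1(\nu)$. By homogeneity, it is also bounded below at each point of $\Z$.

Let $\Omega$ be the image of the open convex cone $\{h\in L^\infty(\nu):\operatorname{ess\,inf}h>0\}$ under $h\mapsto\int yh(y)\,\nu(dy)$. A linear map of finite rank is open onto its range, so $\Omega\subset\Z$ is a relatively open convex cone. It contains the point $z_*=\int y\,d\nu$ of $\co(\Y)$. Its closure contains each point $y$ of the support of $\nu$: take $h=\ep+\mathbf{1}_B/\nu(B)$, with $B$ the ball of radius $\ep$ around $y$, and let $\ep\to0$. Since
\[
\varphi_n\left(\int yh(y)\,\nu(dy)\right)\leq\int\varphi_nh\,d\nu\leq\|h\|_\infty\|\varphi_n\|_{L^1(\nu)},
\]
the sequence $(\varphi_n)$ is pointwise bounded on $\Omega$. Passing to a subsequence, we may assume that it converges there to a finite convex $\varphi$. The envelope $\bar\varphi$ inherits homogeneity, with $\bar\varphi(0)=\lim_{t\to0}\varphi(tz_*)=0$, so its restriction to $\Z$ belongs to $\Phi(\Z)$. If $z\in\co(\Y)\cap\overline\Omega$, then $z_t\in\co(\Y)\cap\Omega$ and $\varphi(z_t)\geq\kappa$. Hence $\bar\varphi\geq\kappa$ on $\co(\Y)$.

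For $z\in\Z\cap\overline\Omega$ and $x\in S$, convexity and \eqref{eq:adm} give
\begin{align*}
\varphi(z_t)&\leq(1-t)\liminf_n\varphi_n(z)+t\varphi(z_*),\\
\limsup_n\alpha_n(x)&\leq\varphi(z_t)+(1-t)F(x,z)+tF(x,z_*).
\end{align*}
Letting $t\to0$, we find $\bar\varphi\leq\liminf\varphi_n$ on the support of $\nu$, and $\limsup\alpha_n\leq Q_F\bar\varphi$ on $S$. The $\varphi_n$ are uniformly bounded below on $\Y$, and on $S$ the $\alpha_n$ are bounded above by $F(\,\cdot\,,0)\in L^1(\mu)$. Fatou's lemma therefore shows that $\bar\varphi\in L^1(\nu)$ and, with \eqref{eq:almost}, that
\[
I\leq\limsup_n\int\alpha_n\,d\mu-\liminf_n\int\varphi_n\,d\nu
\leq\int Q_F\bar\varphi\,d\mu-\int\bar\varphi\,d\nu.\qedhere
\]
\end{proof}

\end{document}
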